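# The Price of a Simple Post-Model-Selection Distribution, and Exact Versus Approximate Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leeb and Pötscher (2003) showed that, after general-to-specific t-testing in a Gaussian linear regression, the density of the least-squares estimator given the selected order $p$ is the textbook normal density times a function of the last coordinate. We ask how much prediction risk a procedure for choosing among nested models must accept in order to have a conditional distribution this simple. Risk is compared with that of the best fixed model, up to an additive constant, uniformly in the regression parameter and in the number of regressors. For known error variance we obtain the following results. The property characterizes (possibly randomized) general-to-specific procedures, and the infimum of their risk factors is $e/(e-1)$. For non-randomized tests with convex acceptance regions it is $2$. If only the estimator based on the regressors with index below $ap$ has to remain exactly normal, the infimum is an explicit function $\gamma(a)$, with $\gamma(a)=4/(4-a)$ for $a\le 1/2$. It stays at $\gamma(a)$ if a total variation error of smaller order than $p^{-1/2}$ is tolerated, uniformly in the parameter, and it drops to $1$ if an error of larger order is tolerated. The factor $\gamma(a)$ is also achieved asymptotically with unknown variance, provided the residual degrees of freedom grow faster than the logarithm of the number of regressors.

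2020 Mathematics Subject Classification: 62E15, 62J05, 62C20, 68W27
JEL-Classification: C20, C52

## 1 Introduction

Model selection procedures are usually examined from one of two sides. One literature asks whether the resulting estimator predicts about as well as the estimator from the best candidate model. Another studies the distribution of the estimator given the selected model, on which conditional inference has to be based; see Pötscher (1991) and Lee et al. (2016). The second literature mostly starts from a procedure and derives whatever distribution results. One can also prescribe the form of the distribution and look for the best procedure that produces it.

A natural form to prescribe appears in Leeb and Pötscher (2003), henceforth LP. They consider nested Gaussian regression models and delete the last regressor until a t-test objects. Given that order $p$ is selected, correctly or not, the centered and scaled least-squares estimator has a density of the form

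$$\phi_{n,p}(t)\,m(t_p),\qquad t\in\mathbf R^p, \tag{1}$$

where $\phi_{n,p}$ is the normal density that would apply without selection; see (12) and (23) in LP. However many tests have been run, only one coordinate is distorted. In particular, the least-squares estimator based on the first $p-1$ regressors keeps its textbook distribution. This raises two questions:

- Which procedures lead to (1), and how close can their risk come to that of the best model? Criteria like $C_p$ achieve a risk ratio tending to one as the best risk grows (Shibata (1981), Kneip (1994)), but they do not lead to (1).

- What changes if more coordinates may be distorted, or if exact normality is replaced by a uniform approximation?

We answer both questions for nested Gaussian models under prediction loss. Suppose first that the variance is known. Then (1) characterizes general-to-specific testing with arbitrary, possibly randomized, tests. The optimal leading constant in an oracle inequality for such procedures is $e/(e-1)\approx1.582$. More generally, suppose the estimator based on the regressors with index below $ap$ has to remain exactly normal. Then the optimal constant is the function $\gamma(a)$ in (5) below (Theorems 3.2 and 4.1). Tolerating a uniform approximation error of smaller order than $p^{-1/2}$ does not lower this constant, whereas tolerating any larger order lowers it to one (Theorem 5.1). Non-randomized tests with convex acceptance regions have optimal constant $2$, and single t-tests have no finite constant (Theorem 5.2). For unknown variance we achieve $\gamma(a)+o(1)$ if $\log(2P)/(n-P)\to0$, where $P$ is the number of regressors.

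The closest statistical results known to us are the following. Anderson (1962) established optimality of a general-to-specific procedure in terms of selection probabilities rather than risk. The method of Lepski (1990), when run downwards over nested projections and stopped at the first rejection, is general-to-specific with convex acceptance regions. Oracle upper bounds are available for methods of this type, e.g., in Spokoiny and Willrich (2019), but we know of no determination of the best leading constant in our setting. Blanchard, Hoffmann and Reiß (2018) prove lower bounds for stopping rules that move in the opposite direction, from small to large models. Their bounds concern rates. Their balanced oracle, which loses at most a factor $2$, underlies the procedure in Theorem 5.2(a).

Our method comes from the analysis of online algorithms. Without noise, general-to-specific selection is a ski-rental problem: deleting a regressor costs a rent, the added squared bias, and stopping costs a purchase price, the variance of the current model. The constants $2$ and $e/(e-1)$ are classical for ski rental; see Karlin et al. (1994). Ma and Tzamos (2023) extended them to falling prices by comparing the integrated reciprocal price with a threshold, and we borrow this device. The case $a<1$ corresponds to a falling price with look-ahead. To our knowledge its solution is new, as are the link with (1) and the statistical theorems. The procedure in Theorem 5.1 uses a variant of the exponential mechanism of McSherry and Talwar (2007). Randomization has been used to ease post-selection inference by Tian and Taylor (2018) and Zrnic and Jordan (2023).

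Section 2 fixes the setting. Section 3 contains the characterization and the finite-sample risk bounds, and Section 4 the matching lower bound. Approximate normality and restricted classes of tests are treated in Section 5. Sections 6 and 7 contain remarks and conclusions. All proofs are in the appendices.

## 2 The Model and Estimators

Let $Y=X\theta+\epsilon$, where $X$ is a fixed $n\times P$ matrix of rank $P$, $n>P\ge1$, and $\epsilon\sim N(0,\sigma^2I_n)$. The model of order $p$, $0\le p\le P$, uses the first $p$ regressors. Write $\hat\theta(p)$ for its least-squares estimator, $\mu_n(p)$ for the mean of $\hat\theta(p)$, and $\phi_{n,p}$ for the density of $\sqrt n(\hat\theta(p)-\mu_n(p))$. Let $\hat\sigma^2$ be the usual variance estimator from the model of order $P$.

A *procedure* $\hat p$ is a measurable function of $Y$ and of an independent variable $U$, uniform on $(0,1)$, with values in $\{0,\dots,P\}$. In the known-variance case it may also involve $\sigma$. The post-model-selection estimator $\tilde\theta$ is $\hat\theta(\hat p)$ padded with zeros. We hold $\sigma$ fixed at an arbitrary value throughout. Lower bounds proved for known variance therefore also cover procedures that do not use $\sigma$.

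Let $\tilde x_1,\dots,\tilde x_P$ be the Gram–Schmidt orthonormalization of the columns of $X$, and put

$$Z_j=\tilde x_j'Y/\sigma,\qquad \tau_j=EZ_j,\qquad \zeta_j=Z_j-\tau_j .$$

The $\zeta_j$ are independent standard normal variables, independent of the residual vector. The map $\theta\mapsto\tau$ is a linear bijection, and we use $\tau$ as the parameter. Put $W=1$ in the known-variance case and $W=\hat\sigma/\sigma$ otherwise. Then $T_j=Z_j/W$ are the test statistics of LP. The selection probabilities are $\pi_\tau(p)=\Pr_\tau(\hat p=p)$. For given $p$ they vanish either for all $\tau$ or for none.

With $B(p)=\sum_{j>p}\tau_j^2$, the prediction risk is

$$R(\hat p,\tau)=\sigma^{-2}E\|X\tilde\theta-X\theta\|^2=E\Big(\sum_{j\le\hat p}\zeta_j^2+B(\hat p)\Big). \tag{2}$$

The fixed order $p$ has risk $C(p)=p+B(p)$, and the oracle risk is $R_0=R_0(\tau)=\min_pC(p)$.

The *oracle constant* of a class of procedures is the infimum of all $\gamma$ with the following property. There is a finite $D$ such that, for every $n$, $P$ and $X$, some procedure in the class satisfies

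$$R(\hat p,\tau)\le\gamma R_0(\tau)+D\qquad\text{for all }\tau\in\mathbf R^P. \tag{3}$$

Oracle constants always refer to the known-variance case.

For $0<a\le1$ and $p\ge1$, let $q(p)=\lceil ap\rceil-1$ be the number of regressors with index below $ap$. We measure the effect of selection on them by

$$d_a(p)=\sup_\tau\big\|\mathcal L_\tau(\hat\theta(q(p))\mid\hat p=p)-\mathcal L_\tau(\hat\theta(q(p)))\big\|_{TV}. \tag{4}$$

Here $\mathcal L$ denotes the distribution and $\|\cdot\|_{TV}$ the supremum distance over Borel sets. We set $d_a(p)=0$ if $q(p)=0$ or $\pi_\tau(p)=0$. The supremum includes parameters for which the selected model is incorrect. A procedure is *$a$-exact* if $d_a(p)=0$ for all $p$.

The letter $K$ denotes positive absolute constants whose value may change from line to line.

## 3 Finite-Sample Results

The function $w_p(Z)=\Pr(\hat p=p\mid Z)$ does not depend on $\tau$, because the residual vector and $U$ are independent of $Z$ and have distributions free of $\tau$.

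**Proposition 3.1** *Let $1\le q<p\le P$ and $\pi_\tau(p)>0$. The following are equivalent.*

*(a) For every $\tau$, the density of $\sqrt n(\hat\theta(p)-\mu_n(p))$ given $\hat p=p$ has the form $\phi_{n,p}(t)\,m_\tau(t_{q+1},\dots,t_p)$.*

*(b) For every $\tau$, conditioning on $\hat p=p$ does not change the distribution of $\hat\theta(q)$.*

*(c) For every $\tau$, $E(\hat\theta(q)\mid\hat p=p)=\mu_n(q)$.*

*(d) $w_p$ has a version that depends only on $Z_{q+1},\dots,Z_P$.*

Call a procedure *general-to-specific* if it runs through $p=P,\dots,1$, rejects at step $p$ with a probability that is a function of $Z_p,\dots,Z_P$, and selects the first $p$ at which it rejects. It selects $0$ if it never rejects. Such a procedure satisfies (d) with $q=p-1$. Conversely, if (d) holds with $q=p-1$ for all $p$, the rejection probabilities $w_p/(1-\sum_{j>p}w_j)$, with $0/0=0$, reproduce the joint distribution of $(Z,\hat p)$. In this sense the form (1), $1$-exactness, and being general-to-specific are the same property.

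Now define

$$\delta(a)=\sup\Big\{\prod_k(1-u_k):\ u_k\in[0,1],\ \sum_k a^ku_k=1\Big\},\qquad \gamma(a)=\frac1{1-\delta(a)}, \tag{5}$$

where the supremum is over finite sequences $u_0,u_1,\dots$. Lemma B.1 shows that $\delta(1)=1/e$ and that, for $a<1$,

$$\delta(a)=\prod_{k\ge0}\min(1,v/a^k),\qquad\text{where $v>0$ solves }\ \sum_{k\ge0}(a^k-v)^+=1. \tag{6}$$

For $a\le1/2$ this gives $v=a/2$ and $\gamma(a)=4/(4-a)$. Some rounded values are:

| $a$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| $\gamma(a)$ | 1.067 | 1.143 | 1.248 | 1.353 | 1.582 |

### 3.1 The Known-Variance Case

Our procedure applies a rule designed for noise-free data to an estimate of $B$.

Call $b=(b(0),\dots,b(P))$ a *bias sequence* if it is non-increasing with $b(P)=0$. Put $c(p)=p+b(p)$ and $c^*=\min_pc(p)$. For $0\le s\le b(0)$ let $j(s)=\min\{j:b(j)\le s\}$. Let $p(s)$ be the smallest minimizer of $c$ over the window $\{p\le P: j(s)\le p\le j(s)/a\}$. With the convention $1/0=\infty$, put

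$$g(s)=c(p(s))-s,\qquad Q(s)=\int_0^s\frac{dr}{g(r)^+},\qquad V=1+\Big(\frac1{\delta(a)}-1\Big)U .$$

Let $S=\inf\{s:Q(s)>\log V\}$, with $S=b(0)$ if there is no such $s$. The noise-free rule is

$$\nu_a(b,U)=p(S).$$

It raises the tolerated squared bias $s$ until a random budget is used up, and then takes the best model in the current window. For $a=1$ it reduces to

$$\nu_1(b,U)=\max\Big\{p\ge1:\ \prod_{j=p}^P\Big(1-\frac{b(j-1)-b(j)}{j}\Big)^+<\frac1{1+(e-1)U}\Big\},$$

with $\max\emptyset=0$.

To estimate $B$, use the non-empty blocks $I_l=\{j\le P:2^{l-1}\le j<2^l\}$, $l\ge1$. Put

$$A_l(k)=\sum_{j\in I_l,\,j>k}(T_j^2-1),\qquad h_l=6\sqrt{l2^l}+\kappa2^{l-1},$$

$$\hat B_l(p)=\Big(\max_{p\le k\le P}A_l(k)-h_l\Big)^+,\qquad \hat B(p)=\sum_l\hat B_l(p), \tag{7}$$

where $\kappa=0$ in the known-variance case. Then $\hat B$ is a bias sequence, and $\hat B(p)$ is a convex function of $T_{p+1},\dots,T_P$ alone. Define $\hat p_a=\nu_a(\hat B,U)$.

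**Theorem 3.2** *Let the variance be known and $0<a\le1$. For all $n>P\ge1$ and all $X$, the procedure $\hat p_a$ is $a$-exact, and for all $\tau$*

$$R(\hat p_a,\tau)\le\gamma(a)R_0+K\sqrt{(R_0+2)\log(R_0+2)} .$$

The remainder does not involve the number of candidate models.

### 3.2 The Unknown-Variance Case

We keep the same definitions, now with the t-statistics $T_j$ and with

$$\kappa=8\sqrt{\log(2P)/(n-P)} .$$

The resulting procedure does not involve $\sigma$.

**Theorem 3.3** *Let $0<a\le1$ and $\kappa\le1/16$. For every $X$ and every $\sigma>0$, the procedure $\hat p_a$ is $a$-exact, and for all $\tau$*

$$R(\hat p_a,\tau)\le(\gamma(a)+K\kappa)R_0+K\sqrt{(R_0+2)\log(R_0+2)} .$$

The numerical constants in $h_l$ and $\kappa$ have not been optimized.

## 4 Optimality of the Constant $\gamma(a)$

The lower bound needs only approximate normality. Let $\Delta_1,\Delta_2,\dots$ be non-negative tolerances that do not depend on $n$, $P$ or $X$. Consider procedures with

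$$d_a(p)\le\Delta_p\qquad(1\le p\le P). \tag{8}$$

**Theorem 4.1** *Let $0<a\le1$, $0<\gamma<\gamma(a)$ and $\sqrt p\,\Delta_p\to0$. There are $\eta>0$ and $x_0$ such that the following holds for all integers $n>P\ge x\ge x_0$ and all $X$. For every procedure satisfying (8) there is a $\tau$ with $\|\tau\|^2\le2x$ and*

$$R(\hat p,\tau)\ge\gamma R_0(\tau)+\eta x .$$

**Corollary 4.2** *(a) The $a$-exact procedures have oracle constant $\gamma(a)$. In particular, the general-to-specific procedures have oracle constant $e/(e-1)$.*

*(b) Let $1\le k(p)\le p$ and $k(p)=o(p)$. The procedures whose conditional density is always $\phi_{n,p}$ times a function of the last $k(p)$ coordinates also have oracle constant $e/(e-1)$.*

The unfavourable parameter in Theorem 4.1 may change with the sample size. The efficiency result of Shibata (1981), in contrast, concerns a fixed infinite sequence of coefficients. The same constant appears under such asymptotics.

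**Corollary 4.3** *Suppose $X'X=nI$, $P=P_n\to\infty$, and $\theta$ consists of the first $P_n$ terms of a fixed sequence $\vartheta\in\ell^2$. Consider any sequence of procedures satisfying (8) with $\sqrt p\,\Delta_p\to0$. Then*

$$\limsup_{n\to\infty}R/R_0\ge\gamma(a)$$

*for all $\vartheta$ in a dense $G_\delta$ subset of $\ell^2$. For the procedure of Theorem 3.2, $\limsup_n R/R_0\le\gamma(a)$ whenever $\vartheta$ has infinitely many non-zero terms.*

## 5 Approximate Normality and Restricted Classes of Tests

The order $p^{-1/2}$ in Theorem 4.1 cannot be improved.

**Theorem 5.1** *Let the variance be known and $0<a\le1$. The class of procedures satisfying (8) has oracle constant $\gamma(a)$ if $\sqrt p\,\Delta_p\to0$, and oracle constant $1$ if $\sqrt p\,\Delta_p\to\infty$.*

The general-to-specific procedures used in practice are not randomized, and their tests typically have convex acceptance regions in $(Z_p,\dots,Z_P)$. Examples are the test based on $|Z_p|$, the chi-square test against the full model, and Lepski's simultaneous comparison with all larger models.

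**Theorem 5.2** *(a) Let the variance be known. The general-to-specific procedures built from non-randomized tests with convex acceptance regions have oracle constant $2$.*

*(b) Let the variance be known or unknown. Let $\hat p=\max\{p:|T_p|\ge y_p\}$, with $\max\emptyset=0$, be the procedure of LP with arbitrary non-random critical values $y_p\ge0$. If $P$ exceeds an absolute constant, there is a $\tau$ with*

$$R(\hat p,\tau)\ge K^{-1}\sqrt P\,(R_0(\tau)+1).$$

## 6 Remarks and Extensions

**Remark 6.1** One distorted coordinate is the least that a finite oracle constant allows. Suppose the conditional density given $\hat p=P$ equals $\phi_{n,P}$ for all $\tau$. Then $\pi_\tau(P)$ is constant in $\tau$, by the differentiation argument in Appendix A. If this constant is below one, the risk is unbounded as $\tau_P\to\infty$, while $R_0\le P$. If it equals one, the risk at $\tau=0$ is $P$, while $R_0=0$.

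**Remark 6.2** If $n-P\ge2$, no external randomization is needed. The direction of the residual vector is uniform on a sphere and independent of $(Z,\hat\sigma)$, so $U$ can be computed from it.

**Remark 6.3** With known variance and an $a$-exact procedure, the textbook intervals for linear functions of $\mu_n(q(\hat p))$ have exactly their nominal coverage given $\hat p$. For orthogonal regressors this target consists of the true coefficients $\theta_j$ with $j<a\hat p$. With unknown variance, Theorem 3.3 gives exact conditional normality of $\hat\theta(q(\hat p))$, but it does not say that $\hat\sigma$ keeps its distribution.

**Remark 6.4** We do not determine the optimal order of the remainder in Theorem 3.2, or whether (3) can hold with $\gamma=\gamma(a)$ itself. Tolerances of exact order $p^{-1/2}$ are not covered by Theorem 5.1.

## 7 Conclusion

The simple conditional density found by Leeb and Pötscher characterizes general-to-specific testing. For nested Gaussian models with known variance, insisting on it multiplies the oracle prediction risk by $e/(e-1)$ in the worst case, provided the tests are chosen optimally. The function $\gamma(a)$ gives the cost when only a fraction $a$ of the selected model has to remain undistorted. The cost is caused by demanding normality to a higher accuracy than $p^{-1/2}$, and it disappears to first order when a coarser uniform approximation is accepted.

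## A Proof of Proposition 3.1

We have $\sqrt n(\hat\theta(p)-\mu_n(p))=H(\zeta_1,\dots,\zeta_p)'$ with $H$ non-singular and upper triangular. Hence (a) says that the conditional density of $(Z_1,\dots,Z_p)$ is the unconditional one times a function of $Z_{q+1},\dots,Z_p$. Also, $\hat\theta(q)$ is a linear bijective image of $(Z_1,\dots,Z_q)$. By independence of the $Z_j$, (d) implies (a) and (a) implies (b). Clearly (b) implies (c).

Assume (c). Differentiation under the integral gives $\partial\pi_\tau(p)/\partial\tau_j=E(\zeta_jw_p(Z))=0$ for $j\le q$. Let $\bar w$ be obtained from $w_p$ by integrating its first $q$ arguments against the standard normal distribution. Since $\pi_\tau(p)$ is unchanged when $\tau_1,\dots,\tau_q$ are set to zero, $E_\tau w_p(Z)=E_\tau\bar w(Z_{q+1},\dots,Z_P)$ for all $\tau$. Completeness of the Gaussian location family gives (d). □

## B Auxiliary Lemmata

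**Lemma B.1** *Formula (6) holds for $a<1$, and $\delta(1)=1/e$. The function $\delta$ is non-decreasing and left-continuous. In particular, $1<\gamma(a)<2$.*

**Proof:** Let $a<1$. The sum in (6) decreases continuously and strictly from $1/(1-a)$ to $0$ as $v$ runs through $[0,1]$, so $v\in(0,1)$ is well defined. For $u$ feasible in (5),

$$\sum_k\log(1-u_k)=\sum_k\big[\log(1-u_k)+a^ku_k/v\big]-1/v .$$

Each bracket is maximized over $[0,1]$ by $u_k=(1-v/a^k)^+$. This sequence is feasible, which proves (6). For $a=1$, use $1-u\le e^{-u}$ for the upper bound and $N$ terms $u_k=1/N$ for the lower bound.

If $u$ is feasible for $a$ and all $u_k<1$, then $u_k(a/\alpha)^k$ is feasible for $\alpha$ whenever $\alpha>a$ or $\alpha$ is close to $a$. This gives monotonicity and left-continuity. □

**Lemma B.2** *For $p\ge1$, the event $\{\nu_a(b,U)=p\}$ is determined by $U$ and $b(q(p)),\dots,b(P)$. For every bias sequence, $E\,c(\nu_a(b,U))\le\gamma(a)c^*$.*

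**Proof:** Write $\delta=\delta(a)$ and $\gamma=\gamma(a)$. As $Q$ is non-decreasing and left-continuous,

$$\{S<s\}=\{Q(s)>\log V\}\qquad(0\le s\le b(0)). \tag{9}$$

For $j\ge1$ it follows that $\{j(S)=j\}=\{Q(b(j))\le\log V<Q(b(j-1))\}$. This event, and the minimizer in the window belonging to $j$, are determined by $U$ and $b(j-1),\dots,b(P)$. Now $\nu_a=p$ requires $j(S)\ge ap$, that is, $j(S)-1\ge q(p)$. This proves the first claim.

We next show that

$$c^*<b(0)\quad\text{implies}\quad Q(c^*)\ge\log(1/\delta). \tag{10}$$

Note that $g(s)\ge c^*-s>0$ for $s<c^*$. If $c^*<b(0)=c(0)$, then $c^*=c(p_0)$ for some $p_0\ge1$. Put $p_{k+1}=q(p_k)$ until zero is reached, so that $p_k\le a^kp_0$. The numbers $s_k=\min(b(p_k),c^*)$ increase from $c^*-p_0$ to $c^*$.

Suppose $s_k\le s<s_{k+1}$. Then $s_k=b(p_k)$ and $p_{k+1}<j(s)\le p_k$. Hence $j(s)\ge ap_k$, so $p_k$ lies in the window at $s$, and

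$$0<g(s)\le a^kp_0+s_k-s .$$

The numbers $u_k=(s_{k+1}-s_k)/(a^kp_0)$ therefore lie in $[0,1]$, and $\sum_ka^ku_k=1$. Integration gives $Q(c^*)\ge-\sum_k\log(1-u_k)\ge\log(1/\delta)$, which is (10).

If $Q(c^*)\ge\log(1/\delta)$, let $s^*\le c^*$ solve $Q(s^*)=\log(1/\delta)$. Otherwise let $s^*=c^*$, which equals $b(0)$ by (10). In both cases $S\le s^*$. By (9), on $[0,s^*]$,

$$F(s):=\Pr(S<s)=(\gamma-1)(e^{Q(s)}-1).$$

This function is absolutely continuous, with $gF'=F+\gamma-1$ almost everywhere. The variable $S$ can have an atom at $s^*$ only if $s^*=b(0)$, and $g(b(0))=0$. Since $c(\nu_a)=S+g(S)$,

$$E\,c(\nu_a)=\int_0^{s^*}(1-F+gF')\,ds=\gamma s^*\le\gamma c^* .\qquad\square$$

**Lemma B.3** *Suppose a rule $\nu$ satisfies $E\,c(\nu(b,U))\le\gamma c^*+D$ for all bias sequences, where $1\le\gamma\le2$ and $D\ge0$. Let $\hat B$ be given by (7), in the known-variance case or in the unknown-variance case with $\kappa\le1/16$. Then $\hat p=\nu(\hat B,U)$ satisfies*

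$$R(\hat p,\tau)\le(\gamma+K\kappa)R_0+K\sqrt{(R_0+2)\log(R_0+2)}+KD .$$

**Proof:** Fix $0<\eta\le1/8$. Put $L_\eta=\eta^{-1}\log(1/\eta)$ and $\omega=2\eta+4\kappa\le1/2$. We use the standard bound

$$E\exp(\lambda(\zeta_j^2-1))\le\exp(2\lambda^2)\qquad(|\lambda|\le1/4). \tag{11}$$

*Step 1: noise within blocks.* Let $B_l(k)=\sum_{j\in I_l,\,j>k}\tau_j^2$. With sums over the same range, put

$$\xi_l'=\max_k\Big|\sum(\zeta_j^2-1)\Big|,\qquad \xi_l''=\max_k\Big(2\Big|\sum\tau_j\zeta_j\Big|-\eta B_l(k)\Big).$$

Doob's inequality and (11) give $\Pr(\xi_l'>y)\le2\exp(\lambda^22^l-\lambda y)$. Taking $\lambda=\frac14\sqrt{l2^{-l}}$ and integrating,

$$E\big(\xi_l'-2\sqrt{l2^l}\big)^+\le8\cdot2^{l/2}e^{-7l/16},$$

which is summable in $l$. The processes $\exp(\pm\eta\sum\tau_j\zeta_j-\eta^2B_l(k)/2)$ are martingales as $k$ decreases. Hence $\Pr(\xi_l''>y)\le2e^{-\eta y/2}$, and

$$E\big(\xi_l''-\sqrt{l2^l}\big)^+\le4\eta^{-1}\exp(-\eta2^{l/2}/2).$$

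These bounds sum to at most $KL_\eta$. Thus $\rho_l=(\xi_l'+\xi_l''-3\sqrt{l2^l})^+$ and $\Xi=\sum_l\rho_l$ satisfy $E\,\Xi\le KL_\eta$.

*Step 2: comparison of $\hat B$ with $B$.* Let $G=\{|W^{-2}-1|\le\kappa\}$, which is the sure event if the variance is known. We have

$$T_j^2-1-\tau_j^2=W^{-2}(\zeta_j^2-1+2\tau_j\zeta_j)+(W^{-2}-1)(\tau_j^2+1).$$

On $G$ this gives $|A_l(k)-B_l(k)|\le\omega B_l(k)+h_l+2\rho_l$. As $B_l$ is non-increasing,

$$(1-\omega)B_l(p)-2h_l-2\rho_l\le\hat B_l(p)\le(1+\omega)B_l(p)+2\rho_l . \tag{12}$$

Let $p_*$ minimize $C$, and put $\hat C(p)=p+\hat B(p)$. For any $p$ let $M=\max(p,p_*)$. Blocks with $2^{l-1}>M$ cancel both in $B(p)-B(p_*)$ and in $\hat B(p)-\hat B(p_*)$. The remaining blocks satisfy

$$\sum 2h_l\le K\sqrt{M\log(M+2)}+4\kappa M\le\omega M+KL_\eta .$$

Applying (12) to these blocks gives, on $G$ and for all $p$,

$$C(p)-R_0\le\hat C(p)-\hat C(p_*)+\omega(C(p)+R_0)+4\Xi+KL_\eta .$$

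Write $E_U$ for expectation over $U$ alone. By assumption $E_U\hat C(\hat p)\le\gamma\hat C(p_*)+D$. By (12), $\hat C(p_*)\le(1+\omega)R_0+2\Xi$. Hence, on $G$,

$$(1-\omega)E_UC(\hat p)\le\gamma(1+\omega)R_0+D+6\Xi+KL_\eta . \tag{13}$$

*Step 3: the risk on $G$.* The loss in (2) is at most

$$(1+\eta)C(\hat p)+\max_p\sum_{j\le p}(\zeta_j^2-1-\eta).$$

By (11) with $\lambda=\eta/2$ and the maximal inequality for supermartingales, the maximum exceeds $y$ with probability at most $e^{-\eta y/2}$. Its mean is therefore at most $2/\eta$. Together with (13), the contribution of $G$ to the risk is at most

$$\gamma R_0+K(\eta+\kappa)R_0+KL_\eta+KD .$$

*Step 4: the risk off $G$.* Here the variance is unknown. By (11),

$$\Pr(G^c)\le\Pr(|W^2-1|>\kappa/2)\le2e^{-(n-P)\kappa^2/32}\le P^{-2}.$$

The loss is at most $2\sum_j\zeta_j^2+2W^2\sum_{j>\hat p}T_j^2$. By (7), $\sum_{j>p}T_j^2\le\hat B(p)+KP$. Moreover, $E_U\hat B(\hat p)\le\gamma\hat C(P)+D\le2P+D$. Since $W$ is independent of the $\zeta_j$ and $EW^4\le3$, the contribution of $G^c$ is at most

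$$K(P+D)\Pr(G^c)^{1/2}\le K(1+D).$$

The procedure does not depend on $\eta$. Choosing $\eta=\frac18\sqrt{\log(R_0+2)/(R_0+2)}$ completes the proof. □

**Lemma B.4** *Let $d_a(p)\le\Delta\le1/8$. If $\tau$ and $\tau'$ differ only in their first $q(p)$ coordinates, then*

$$\pi_\tau(p)\le\exp\big(12\Delta\lceil\|\tau-\tau'\|\rceil\big)\,\pi_{\tau'}(p).$$

**Proof:** By subdividing the segment from $\tau$ to $\tau'$ we may assume $0<\|\tau-\tau'\|\le1$. Write $\pi,\pi'$ for the two probabilities and $f,f'$ for the two normal densities of $(Z_1,\dots,Z_{q(p)})$. The conditional probability $\psi$ of $\{\hat p=p\}$ given these coordinates is the same function under both parameters. By (4),

$$\int|\psi-\pi|f\le2\Delta\pi,\qquad\int|\psi-\pi'|f'\le2\Delta\pi' .$$

Hence $|\pi-\pi'|\int\min(f,f')\le2\Delta(\pi+\pi')$. The integral is at least $2\Pr(\zeta_1>1/2)>1/2$. Therefore $\pi\le\pi'(1+4\Delta)/(1-4\Delta)\le e^{12\Delta}\pi'$. □

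## C Proofs for Sections 3 and 4

**Proof of Theorems 3.2 and 3.3:** By Lemma B.2, the event $\{\hat p_a=p\}$ is determined by $U$, $W$ and $Z_{q(p)+1},\dots,Z_P$. It is therefore independent of $\hat\theta(q(p))$. The risk bounds follow from Lemmata B.2 and B.3 with $D=0$. □

**Proof of Theorem 4.1:** We prove slightly more. Fix $k_0\ge0$ and prescribe the first $k_0$ coordinates of $\tau$ arbitrarily. We find the remaining coordinates, with sum of squares at most $2x$. The constants $\eta$ and $x_0$ may depend on $k_0$, but not on the prescribed values. The theorem is the case $k_0=0$. Below, $o(1)$ refers to $x\to\infty$ and is uniform in $n$, $P$, $X$, the procedure and the prescribed values.

By Lemma B.1, choose $\alpha<a$ with $\gamma(\alpha)>\gamma$. Let $v$ be as in (6) for $\alpha$, and let $N$ be the largest $k$ with $\alpha^k>v$. Put

$$r_k=\alpha^k-v\quad(0\le k<N),\qquad r_N=\alpha^N,\qquad\beta_k=r_0+\dots+r_{k-1}.$$

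Then $\beta_0=0$ and $\beta_{N+1}=1+v\le2$. Let $j_k=\lceil\alpha^kx\rceil$ for $0\le k\le N$. For large $x$ we have $j_{k+1}<aj_k$ and $j_N>k_0$. For $0\le i\le N$, define $\tau^{(i)}$ by $\tau^{(i)}_{j_k}=\sqrt{xr_k}$ for $k\le i$, with all other free coordinates equal to zero.

Let $J_0=\{j_0,\dots,P\}$ and $J_k=\{j_k,\dots,j_{k-1}-1\}$ for $k\ge1$. Let $\pi_k$ be the probability of $\{\hat p\in J_k\}$ under $\tau^{(N)}$. Suppose $k\le i$ and $p\in J_k$. Then $\tau^{(i)}$ and $\tau^{(N)}$ differ only in coordinates with index below $ap$, and their distance is at most $\sqrt{2x}$. Since $p\ge\alpha^Nx$, we have $\Delta_p\sqrt x=o(1)$ uniformly in such $p$. Lemma B.4 gives

$$\Pr\nolimits_{\tau^{(i)}}(\hat p\in J_k)=\pi_k+o(1)\qquad(k\le i).$$

Under $\tau^{(i)}$, the loss is at least $\sum_{j\le j_k}\zeta_j^2+x\beta_k$ on $\{\hat p\in J_k\}$ for $k\le i$. It is at least $x\beta_{i+1}$ on $\{\hat p<j_i\}$. As $E|\sum_{j\le j_k}\zeta_j^2-j_k|\le\sqrt{2x}$,

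$$R(\hat p,\tau^{(i)})/x\ge\beta_{i+1}+\sum_{k\le i}\pi_k\big(\alpha^k-r_k-\dots-r_i\big)-o(1). \tag{14}$$

We now average over $i$ with weights that eliminate the $\pi_k$. Put $\Lambda_0=1$, $\Lambda_k=\prod_{h=1}^k(v/\alpha^h)$ for $1\le k\le N$, and $\Lambda_{N+1}=0$. The weights $\lambda_i=\Lambda_i-\Lambda_{i+1}$ are non-negative and sum to one. Since $\Lambda_kr_k=\Lambda_k\alpha^k-\Lambda_{k+1}\alpha^{k+1}$ for $0\le k\le N$,

$$\sum_{i\ge k}\lambda_i(r_k+\dots+r_i)=\sum_{h=k}^N\Lambda_hr_h=\Lambda_k\alpha^k .$$

Thus every $\pi_k$ has coefficient zero in the average of (14). The case $k=0$ gives $\sum_i\lambda_i\beta_{i+1}=1$. Consequently,

$$\sum_i\lambda_iR(\hat p,\tau^{(i)})\ge x(1-o(1)).$$

On the other hand, $R_0(\tau^{(i)})\le C(k_0)=k_0+x\beta_{i+1}$ for all $i$, and $R_0(\tau^{(N)})\le C(x)=x(\beta_{N+1}-v)$. By (6), $\lambda_Nv=\delta(\alpha)$. Hence

$$\sum_i\lambda_iR_0(\tau^{(i)})\le k_0+x(1-\delta(\alpha))=k_0+x/\gamma(\alpha).$$

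For some $i$, therefore, $R(\hat p,\tau^{(i)})-\gamma R_0(\tau^{(i)})\ge x(1-\gamma/\gamma(\alpha)-o(1))$. □

**Proof of Corollary 4.2:** Theorem 3.2 yields (3) for every $\gamma>\gamma(a)$. Theorem 4.1 with $x=P\to\infty$ excludes every $\gamma<\gamma(a)$. This proves (a) for the $a$-exact class. The statement on general-to-specific procedures follows because the risk depends only on the joint distribution of $(Z,\hat p)$.

The class in (b) contains the $1$-exact procedures. For each $a<1$, Proposition 3.1 shows that its members have $d_a(p)=0$ for all $p$ beyond a fixed bound. By Theorem 4.1 its oracle constant is at least $\gamma(a)$. Now let $a\uparrow1$ and use Lemma B.1. □

**Proof of Corollary 4.3:** Here $\tau_j=\sqrt n\,\vartheta_j/\sigma$. For $0<\gamma<\gamma(a)$ and an integer $n_0$, consider the set of $\vartheta$ for which $R>\gamma R_0$ at some $n\ge n_0$. It is open, because $R$ and $R_0$ are continuous in $\tau$.

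To see that it is dense, take any $\vartheta^0$ supported on the first $k_0$ coordinates. For large $n$, apply the extended form of Theorem 4.1 with $x=x_0$. This gives a member of the set within distance $\sigma\sqrt{2x_0/n}$ of $\vartheta^0$. Intersecting over rational $\gamma$ and all $n_0$, removing $\vartheta=0$, and applying Baire's theorem proves the first claim.

If $\vartheta_j\ne0$ and $j\le P_n$, then $R_0\ge\min(j,n\vartheta_j^2/\sigma^2)$. So $R_0\to\infty$ when infinitely many terms are non-zero, and the second claim follows from Theorem 3.2. □

## D Proofs for Section 5

**Proof of Theorem 5.1:** The case $\sqrt p\,\Delta_p\to0$ follows from Theorems 3.2 and 4.1. No class has an oracle constant below one. Indeed, at $\tau=(0,\dots,0,\sqrt P)$ we have $R_0=P$ and the loss is at least $\min(P,\sum_j\zeta_j^2)$, so $R\ge P-\sqrt{2P}$.

Now let $\sqrt p\,\Delta_p\to\infty$. Since $d_a\le d_1$, we may take $a=1$. Fix an integer $J\ge2$ so large that $\gamma_J=J^{2/J}(1+2/J)\le2$, and fix an integer $p_\bullet\ge1$. If $P\le p_\bullet$, always select $P$; this has $d_1\equiv0$ and risk at most $p_\bullet$. Otherwise, for a bias sequence $b$, put

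$$\bar p=\min\{p\ge p_\bullet:b(p)\le p/J\}.$$

If $\bar p=p_\bullet$, select $p_\bullet$. If $\bar p>p_\bullet$, put $p_i=\lceil i\bar p/J^2\rceil$ for $1\le i\le J^2$, draw $i$ with probability proportional to $c(p_i)^{-J}$, and select $p_i$. Our procedure applies this rule to $\hat B$.

*Risk.* If $\bar p=p_\bullet$, the cost $c(p_\bullet)$ is at most $2p_\bullet$. If $\bar p>p_\bullet$, then $b(\bar p-1)>(\bar p-1)/J$, and therefore

$$c^*\ge\bar p/(2J). \tag{15}$$

Let $p_0$ minimize $c$. If $p_0\ge\bar p$, then $c(\bar p)\le(1+1/J)c^*$. If $p_0<\bar p$, some $p_i$ lies between $p_0$ and $p_0+\bar p/J^2+1$. Using (15), in both cases $\min_ic(p_i)\le(1+2/J)c^*+1$. By Hölder's inequality, the expected cost is

$$\frac{\sum_ic(p_i)^{1-J}}{\sum_ic(p_i)^{-J}}\le J^{2/J}\Big(\sum_ic(p_i)^{-J}\Big)^{-1/J}\le J^{2/J}\min_ic(p_i).$$

So Lemma B.3 applies with $\gamma=\gamma_J$ and $D=2p_\bullet$.

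*Conditional distribution.* Fix $p\ge2$ and the values of $Z_p,\dots,Z_P$. They determine whether $\bar p\ge p$ and, if so, the value of $\bar p$. Regard $w_p$ as a function of $z=(Z_1,\dots,Z_{p-1})$. Either it is constant, or $\bar p\ge p$, $\bar p>p_\bullet$ and

$$w_p=\sum_{i:\,p_i=p}\hat C(p_i)^{-J}\Big/\sum_i\hat C(p_i)^{-J}>0 ,$$

where $\hat C(k)=k+\hat B(k)$.

Consider the second case. By (7), $\hat C(p_i)$ is a maximum of finitely many quadratic functions of $z$, and so is locally Lipschitz. Wherever it is differentiable, its gradient has squared norm $4\sum_{j\in H}z_j^2$. Here $H$ consists of the indices $j<p$ that occur in a chosen maximizing sum $A_l(k)$ of a block with $\hat B_l(p_i)>0$. Again by (7),

$$\sum_{j\in H}z_j^2\le\hat B(p_i)+\sum_{l:\,2^{l-1}<p}(2^{l-1}+h_l)\le\hat C(p_i)+Kp .$$

By (15), $\hat C(p_i)\ge p/(2J)$. Hence $\|\nabla\log\hat C(p_i)\|\le KJ/\sqrt p$. In both cases, therefore,

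$$\|\nabla w_p\|\le KJ^2p^{-1/2}w_p\qquad\text{almost everywhere.}$$

We use the following inequality of Pisier (1986, Theorem 2.2). If $z$ is normal with identity covariance matrix and $f$ is bounded and locally Lipschitz, then $E|f(z)-Ef(z)|\le\sqrt{\pi/2}\,E\|\nabla f(z)\|$. Given $Z_p,\dots,Z_P$ and $\hat p=p$, the vector $z$ has density $w_p/Ew_p$ with respect to its unconditional distribution, the expectation being over $z$. The total variation distance between the two is thus at most $KJ^2/\sqrt p$. Mixing over $Z_p,\dots,Z_P$ preserves this bound, which does not depend on $\tau$ or $p_\bullet$. So $d_1(p)\le KJ^2/\sqrt p$.

Only orders $p\ge p_\bullet/J^2$ are ever selected. Hence (8) holds once $p_\bullet$ is large enough, depending only on $J$ and the tolerances. The oracle constant is then at most $\gamma_J$, and $\gamma_J\to1$ as $J\to\infty$. □

**Proof of Theorem 5.2:** (a) *Upper bound.* Let $\nu=\min\{p:b(p)\le p\}$. For $p\ge\nu$ we have $c(\nu)\le2\nu\le2c(p)$. For $p<\nu$ we have $c(p)\ge b(\nu-1)\ge\max(\nu-1,b(\nu))$. Thus $c(\nu)\le2c^*+1$, and Lemma B.3 applies. The resulting procedure accepts at step $p$ if and only if $\hat B(p-1)\le p-1$. This is a convex condition on $Z_p,\dots,Z_P$.

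*Lower bound.* Fix $N\ge2$, let $P\to\infty$, and take any procedures from the class. Let $E_k\subseteq\mathbf R^N$ be the set of values of $(Z_P,\dots,Z_{P-N+1})$ for which the first $k$ tests accept, with $E_0=\mathbf R^N$. It is convex and restricts only the first $k$ coordinates. Put $h=P^{1/4}$. Let $O_k$ be the open ball of radius $2h(N+1-k)$ around $z^0=\sqrt{P/N}\,(1,\dots,1)$.

Suppose first that $O_k\subseteq E_k$ for all $k\le N$. Take $(\tau_P,\dots,\tau_{P-N+1})=z^0$, $\tau_{P-N}=\sqrt P$, and all other coordinates zero. With probability tending to one, $\hat p\le P-N$, and the loss is then at least $P+\min(P,\sum_{j\le P-N}\zeta_j^2)$. So $R\ge(2-o(1))P$, while $R_0\le P$.

Otherwise let $k\ge1$ be minimal such that some $y\in O_k$ lies outside $E_k$. By convexity there is a unit vector $u$ with $u'z\le u'y$ for all $z\in E_k$. The open ball of radius $h$ around $y+hu$ misses $E_k$ and lies in $O_{k-1}\subseteq E_{k-1}$. Let $(\tau_P,\dots,\tau_{P-k+1})$ be the first $k$ coordinates of $y+hu$, and let all other coordinates be zero. Then $\hat p=P-k+1$ with probability tending to one. Each of these $k$ coordinates has square $(1+o(1))P/N$. Hence

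$$R\ge\Big(1+\frac{k-1}N-o(1)\Big)P,\qquad R_0\le C(0)=\Big(\frac kN+o(1)\Big)P .$$

In both cases $R-\gamma R_0\ge(2-1/N-\gamma-o(1))P$ for $\gamma\ge1$. As $N$ is arbitrary, (3) fails for every $\gamma<2$.

(b) Both $\Pr(W\le1)$ and $\Pr(W\ge1)$ exceed an absolute constant $\eta>0$. This is trivial for known variance. For unknown variance they are positive for every $n-P$ and tend to $1/2$ as $n-P\to\infty$.

Suppose $y_j\le P^{1/4}$ for some $j>P/2$. Take $\tau_j=P^{1/4}$ and all other coordinates zero. The event $\{\zeta_j\ge0,\,W\le1\}$ implies $\hat p\ge j$ and is independent of $\zeta_1,\dots,\zeta_{j-1}$. So $R\ge\eta(j-1)/2$, while $R_0\le\sqrt P$.

Otherwise take $\tau_j=P^{1/4}/2$ for all $j>P/2$ and all other coordinates zero. On the event $\{W\ge1,\ \max_j|\zeta_j|<P^{1/4}/2\}$ all these regressors are deleted. So $R\ge(\eta-o(1))P^{3/2}/8$, while $R_0\le P$. □
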